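\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\one{\mathbf{1}}
\def\conv{\operatorname{conv}}
\def\GoalVio{\textbf{GoalVio}}

\begin{document}
\title{Oracle Calls versus Constraint Violation at the Feasibility Threshold in Online Nonconvex Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Oracle Calls versus Constraint Violation}
\institute{}
\maketitle

\begin{abstract}
Chen, G\"unl\"uk, Lodi and Wang showed that one call per period to an approximate local oracle gives $O(\sqrt T)$ long-term constraint violation if the oracle error $\delta_\times$ stays a constant below the feasibility slack $\underline d$, and that linear violation can be forced if $\delta_\times>\underline d$. We study what further calls achieve at and above this threshold, for algorithms that see each local set only through its oracle and implement one of the outputs. Consider $m\ge2$ coordinatewise constraints, the maximum norm, unit-bounded impacts and $0\le\underline d\le\delta_\times\le1/2$. We prove that every randomized algorithm averaging $k$ calls per period has expected violation at least
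$(\delta_\times-\underline d)T+e^{-O(k/m)}\sqrt T/\mathrm{poly}(m)$
on some input sequence fixed in advance. This includes exact oracles with zero slack. An algorithm matches the bound up to the constant in the exponent, $\mathrm{poly}(m)$ factors in the second term, and an additive logarithmic term. Hence, for large $T$, lowering the exponent $1/2$ by a constant takes $\Theta(m\log T)$ calls per period. If the local sets instead arrive with their oracles in uniformly random order, one call can still leave a second term of order $\delta_\times\sqrt T$, but two calls reduce it to $\mathrm{poly}(m)\log^2T$. The results concern violation only, since at the threshold sublinear violation can force linear regret.
\end{abstract}

\section{Introduction}

A platform that assigns tasks or displays assortments often answers each request by running an optimization routine, with prices that represent its long-term commitments. The routine is usually the expensive step, and it may be inexact. It is therefore natural to ask how much better the commitments can be met if the routine is run several times per request.

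We study this question in the model of Chen et al.~\cite{CGLW}. In period $t=1,\dots,T$, a compact and possibly nonconvex set $\Omega_t$ arrives, and an action $(r_t,x_t,y_t)\in\Omega_t$ is chosen irrevocably. The action consists of a reward $r_t$, auxiliary variables $x_t$ and an impact $y_t\in\bR^m$. For a closed convex goal set $\Psi$, the long-term constraint is
\[
\sum_{t=1}^Ty_t\in T\Psi .
\]
Chen et al.\ allow one oracle call per period and compare the oracle error $\delta_\times$ with a feasibility slack $\underline d$. They obtain $O(\sqrt T)$ violation for every arrival order when $\underline d-\delta_\times=\Omega(1)$. They also give an instance with violation $(\delta_\times-\underline d)T$ when $\delta_\times>\underline d$.

Our main result is a lower bound for any number of calls. For orthant goals in the maximum norm with $m\ge2$ and $\underline d\le\delta_\times\le1/2$, a term of order $\sqrt T$ must be added to $(\delta_\times-\underline d)T$. Using $k$ black-box calls per period shrinks this term only by a factor $e^{-\Theta(k/m)}$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The obstruction depends on the arrival order: when the sets and their oracles are randomly permuted, two calls per period make the term polylogarithmic (Theorem~\ref{thm:random}), although one call does not if $\delta_\times>0$ (Example~\ref{ex:one}).

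\section{Problem Setting and Related Work}

\subsection{Performance Metrics}

Let $\|\cdot\|$ be a norm on $\bR^m$ with unit ball $B$ and dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm, $\one$ for the all-ones vector, and $[a]_-=\max\{-a,0\}$.

\paragraph{Goal violation.} As in \cite{CGLW}, feasibility is measured by
\[
\GoalVio:=\operatorname{dist}_{\|\cdot\|}\Big(\sum_{t=1}^Ty_t,\,T\Psi\Big).
\]

\paragraph{Oracle calls.} For an integer $k\ge1$, an algorithm \emph{averages $k$ calls} if it makes at most $kT$ calls in expectation on every instance. It may distribute them over the periods adaptively.

\subsection{Problem Setting}

We keep the structural assumptions of \cite{CGLW}, but allow $\underline d=0$.

\begin{assumption}\label{as:sets}
We have $\Psi=Q+C$, with $Q$ nonempty, compact and convex and $C$ a closed convex cone. Every action satisfies $r\in[0,d_r]$ and $\max_{v\in Q}\|y-v\|\le d_y$. Each $\conv(\Omega_t)$ contains a point $(\tilde r_t,\tilde x_t,\tilde y_t)$ with $\tilde y_t+\underline dB\subseteq\Psi$.
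\end{assumption}

\begin{assumption}\label{as:oracle}
Each $\Omega_t$ comes with an oracle. This is a fixed map that takes a price $p$ in the polar cone $C^\circ$ to an action $(r,x,y)\in\Omega_t$ with
\[
r-\langle p,y\rangle\ \ge\ \max_{(r',x',y')\in\Omega_t}\{r'-\langle p,y'\rangle\}-\delta_+-\delta_\times\|p\|_* .
\]
\end{assumption}

Throughout, $\kappa:=\underline d-\delta_\times$ and $\varepsilon:=\max\{-\kappa,0\}$. The \emph{threshold} is the case $\kappa=0$.

\paragraph{Algorithms.} An algorithm knows $\Psi$ and the parameters above, and may randomize. In each period it calls the current oracle at adaptively chosen prices and implements one of the outputs. It has no other access to $\Omega_t$ (but see Remark~\ref{rem:visible}). Computation between calls is not charged.

\paragraph{Arrival models.} An \emph{item} is a local set together with its oracle. In the \emph{fixed-order model}, an arbitrary sequence of items is chosen before the algorithm draws its random bits. In the \emph{random permutation model}, $T$ arbitrary items arrive in uniformly random order. In particular, the answers of an oracle do not depend on when its item arrives.

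\begin{remark}
At the threshold, no number of calls reconciles sublinear violation with sublinear regret. Let $\Psi=\bR_-$, and let the pairs $(r,y)$ be $(0,-1)$, $(0,0)$ and $(1,1)$, so that $\underline d=1$. The oracle that returns $(1,1)$ for $p<1/2$ and $(0,0)$ otherwise has $\delta_+=0$ and $\delta_\times=1$. The total reward then always equals $\GoalVio$, while the offline optimum is $\lfloor T/2\rfloor$. We therefore study violation alone.
\end{remark}

\subsection{Related Work}

The $\sqrt T$ rate for reaching a convex target goes back to Blackwell \cite{Bla}. Agrawal and Devanur \cite{AD} obtain it for general local sets under stochastic arrivals with exact optimization. Garber and Massalha \cite{GM} obtain it for scaled targets in repeated games, using polynomially many calls to approximation algorithms. The closest work is \cite{CGLW}, whose lower bound is zero at the threshold.

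Several known lower bounds are related but do not answer our question. Spencer's $\Omega(\sqrt T)$ bound for online vector balancing \cite{Spe} needs an adversary who sees past decisions. For sequences fixed in advance, logarithmic bounds are achievable \cite{ALS,KRR}. Recent trade-offs between oracle calls and regret \cite{Agg,WGKT} concern a single fixed body, and the lower bound of \cite{WGKT} uses a dimension that grows with $T$. Finally, solving one convex problem to accuracy $\epsilon$ takes $\Omega(m\log(1/\epsilon))$ queries \cite{NY,BGP}. This does not bound long-term violation, because errors from different periods may cancel.

Within one period, our construction adapts the string-guessing argument of Braun, Guzm\'an and Pokutta \cite{BGP}. The new step is to link the periods through a hidden price that follows a martingale, which prevents cancellation. This step is inspired by adverse selection in market making \cite{GlM} and by the $\sqrt T$ variation of bounded martingales \cite{MZ}.

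Our fixed-order algorithm combines known tools: cutting-plane decomposition with an approximate oracle \cite{CV}, Blackwell's potential, and the signing algorithm of \cite{KRR}. For random arrivals, polylogarithmic discrepancy is known when one may choose signs \cite{BJSS} or reject sample points \cite{DFGR}. Neither operation is available here, since the oracle chooses its answers as a function of our prices. Our analysis uses the standard elliptical potential of online regression \cite{AW} and an inequality similar to the anti-concentration bound of \cite{BJSS}.

\section{A Multi-Call Framework}

\subsection{Reduction to Balancing}

We first replace the goal set by the origin. Fix positive numbers $b\ge d_r+\delta_+$ and $D$, where $D\ge|y-v|$ for every impact $y$ and every $v\in Q+\varepsilon B$. Put
\[
\Gamma:=2D\max_{|z|=1}\|z\| .
\]
For the maximum norm with $d_y\le1$ and $\varepsilon\le1/2$, one can take $\Gamma=3\sqrt m$.

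\begin{lemma}\label{lem:reduce}
Each item defines a \emph{response map} $g:\bR^m\to\bR^m$, evaluated with one oracle call, such that
\begin{equation}\label{eq:response}
|g(u)|\le1\quad\text{and}\quad\langle u,g(u)\rangle\le1\qquad\text{for all }u\in\bR^m .
\end{equation}
If in each period $t$ the algorithm implements the oracle output that produced a response $z_t$, then $\GoalVio\le\varepsilon T+\Gamma\,|\sum_tz_t|$.
\end{lemma}

We say briefly that the algorithm implements $z_t$.

\subsection{Two Algorithms}

Algorithm~\ref{alg:cut} is meant for a fixed order. It uses $k$ center-of-gravity cuts to find a convex combination of responses that barely lengthens the running sum. It then rounds this combination to a single response by repeated halving.

\begin{algorithm}[ht]
\caption{Cutting and Rounding}\label{alg:cut}
\begin{algorithmic}
\State Set $\bar S_0=0$ and $J=\lceil2\log_2T\rceil$
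\State Start independent copies $\mathcal B_1,\dots,\mathcal B_J$ of the signing algorithm (F2) of Appendix~\ref{app:ineq}
\For{$t=1,\dots,T$, with $g$ the current response map}
\State Let $P_0$ be the Euclidean ball of radius $2$ around $\bar S_{t-1}$
\For{$i=1,\dots,k$}
\State Let $w^i$ be the centroid of $P_{i-1}$ and evaluate $z^i=g(Tw^i)$
\State Set $P_i=\{w\in P_{i-1}:\langle w-w^i,z^i\rangle\ge0\}$
\EndFor
\State Let $\bar z_t$ minimize $|\bar S_{t-1}+z|$ over $z\in\conv\{z^1,\dots,z^k\}$; set $\bar S_t=\bar S_{t-1}+\bar z_t$
\State By a fixed rule, list $2^J$ of the $z^i$, with repetition, with mean within $1/T$ of $\bar z_t$
\For{$j=1,\dots,J$}
\State Let $\mu^+,\mu^-$ be the means of the two halves of the list
\State Give $(\mu^+-\mu^-)/2$ to $\mathcal B_j$ and keep the half indicated by its sign
\EndFor
\State Implement the remaining response
\EndFor
\end{algorithmic}
\end{algorithm}

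Algorithm~\ref{alg:replay} is meant for a random order and does not use $T$. Its first call keeps a potential small. Its second call repeats a random earlier query on the current item. The idea is that earlier responses nearly sum to zero, so in any direction in which they vary, some of them point backward. Under random arrivals, repeating the earlier queries produces such responses again.

\begin{algorithm}[ht]
\caption{Price Replay with Parameter $\beta\in(0,1]$}\label{alg:replay}
\begin{algorithmic}
\State Let $\lambda_n=m(2+\ln(n+1))$ for $n\ge0$
\For{$t=1,2,\dots$, with $g$ the current response map}
\State With probability $1/t$, start a new \emph{run}: clear the memory, set $n=0$ and $w_0=0$
\State Increase $n$ by one and set $u_n=n^2w_{n-1}$
\State Draw $u_n'$ uniformly from the list $u_1,u_1',\dots,u_{n-1},u_{n-1}'$ (set $u_1'=0$)
\State Evaluate $g(u_n)$; with probability $\beta$, also evaluate $g(u_n')$
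\State Implement the evaluated response $z_n$ that minimizes $\langle w_{n-1},z_n\rangle$
\State Set $S_n=\sum_{s\le n}z_s$, \ $A_n=\lambda_nI+\sum_{s\le n}z_sz_s^\top$, \ $w_n=A_n^{-1}S_n$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}

\subsection{Constraint Violation under a Fixed Order}

We begin with the hard instance. Let $m\ge2$, $\|\cdot\|=\|\cdot\|_\infty$, $Q=\{0\}$ and $\Psi=C=\bR^m_-$, so that prices are nonnegative. Let $\underline d,\delta_\times\in[0,1/2]$. Set
\[
n=m-1,\qquad L=\lceil16k/n\rceil,\qquad\eta=\frac1{2n\sqrt{T\ln(4n)}} .
\]
For a string $\sigma$ of signs, possibly empty, let $c(\sigma)=\sum_i4^{-i}\sigma_i$. Draw independent uniform strings $\zeta_{t,j}\in\{\pm1\}^L$ for $t\le T$ and $j\le n$.

\paragraph{The hidden price.} Let $\theta_0=\frac1{2n}\one\in\bR^n$. Period $t$ is \emph{active} if $\|\theta_{t-1}-\theta_0\|_\infty\le\frac1{4n}$. In that case put $\theta_{t,j}=\theta_{t-1,j}+\eta\,c(\zeta_{t,j})$ for all $j$. Otherwise put $\theta_t=\theta_{t-1}$. Since $|c|\le1/3$ and $\eta\le\frac1{2n}$, we always have $\theta_t\in[0,1/n]^n$. Hence
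\[
q_t:=\Big(\theta_{t,1},\dots,\theta_{t,n},\,1-\sum_{j}\theta_{t,j}\Big)
\]
is a martingale of probability vectors in $\bR^m$.

\paragraph{The local sets.} A \emph{candidate} of level $\ell\in\{1,\dots,L\}$ is a triple $(j,\sigma,s)$ with $j\le n$, $\sigma\in\{\pm1\}^{\ell-1}$ and $s\in\{\pm1\}$. With $e_j$ the $j$th unit vector of $\bR^m$, its vector in period $t$ is
\[
a_t(j,\sigma,s)=5^{-\ell}s\,(e_j-\tau\one),\qquad\text{where }\ \tau=\theta_{t-1,j}+\eta\Big(c(\sigma)+\frac{s\,4^{-\ell}}3\Big).
\]
The candidate is \emph{present} if $(\sigma,s)$ is a prefix of $\zeta_{t,j}$. In an active period, let $Y_t$ consist of $0$ and the vectors of the $nL$ present candidates. Here $\tau\in[0,1]$, so these vectors have maximum norm at most $1/5$. In an inactive period, let $Y_t=\{0\}$. All rewards and auxiliary variables are zero, and the impacts in $\Omega_t$ are
\[
(Y_t-\kappa\one)\cup\{-\underline d\one\}.
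\]
Assumption~\ref{as:sets} holds with $d_y=1$ and $\tilde y_t=-\underline d\one$.

\paragraph{The oracles.} Given $p\ge0$, let $\psi=p/\|p\|_1$, or $\psi=\one/m$ if $p=0$. The \emph{cost} of a candidate is the inner product of its vector with $\psi$. In an active period, the oracle scans the candidates of negative cost in order of increasing cost, breaking ties by a fixed order. It lets $\hat y$ be the vector of the first present one. If there is none, or if the period is inactive, then $\hat y=0$. The output is $\hat y-\kappa\one$.

This output minimizes $\langle p,\cdot\rangle$ over $Y_t-\kappa\one$. Its value is at most $-\kappa\|p\|_1$, while the remaining impact has value $-\underline d\|p\|_1$. So Assumption~\ref{as:oracle} holds with $\delta_+=0$ and the given $\delta_\times$.

The next lemma says that every nonzero element of $Y_t$ is costly at the hidden price, and that the zero element is hard to find.

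\begin{lemma}\label{lem:hide}
Condition on the random bits of the algorithm and on the strings of periods before $t$. If period $t$ is active, then:
\begin{enumerate}
\item every nonzero $\hat y\in Y_t$ satisfies $\langle q_t,\hat y\rangle\ge\eta\,20^{-L}/3$;
\item with probability at least $1/2$, none of the first $8k$ calls of the period has $\hat y=0$.
\end{enumerate}
\end{lemma}

Because $q_t$ is a martingale, these costs persist in expectation until period $T$.

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $\Psi=\bR^m_-$, $\|\cdot\|=\|\cdot\|_\infty$ and $\underline d,\delta_\times\in[0,1/2]$. For every $T$ and every randomized algorithm that averages $k$ calls, there is a fixed-order instance with $d_y=1$, $d_r=\delta_+=0$ and at most $16k+m+1$ actions per period on which
\[
\bE[\GoalVio]\ \ge\ (\delta_\times-\underline d)T+\rho_{k,m}\sqrt T,\qquad\rho_{k,m}:=\frac{e^{-96k/m}}{960\,m\sqrt{\ln(4m)}} .
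\]
\end{theorem}

For $\delta_\times=\underline d=0$, the oracles are exact and every local set contains an action with zero impact. Even then, and already for $m=2$, no constant number of calls improves on $\sqrt T$.

Below the threshold, the theorem gives violation at least $\frac12\rho_{k,m}\sqrt T$ for all $T\le(\rho_{k,m}/2\kappa)^2$. So for constant $k$ the rate of \cite{CGLW} cannot be improved uniformly in $\kappa>0$. Some restriction on $T$ is necessary: for fixed $\kappa>0$, the argument of \cite{CGLW} with a constant stepsize gives bounded violation.

\begin{remark}\label{rem:visible}
If $\delta_\times>0$, the local sets need not be hidden. Let $\Omega_t$ have reward $0$, label $x=t$, and all impacts in the cube $-\kappa\one+\delta_\times[-1,1]^m$, which contains $-\underline d\one$. Let the oracle return $\delta_\times\hat y-\kappa\one$. Since $\langle p,\hat y\rangle\le0$, Assumption~\ref{as:oracle} holds, and the sets reveal nothing about the strings. The same proof gives the bound with $\delta_\times\rho_{k,m}$ in place of $\rho_{k,m}$ for algorithms that observe $\Omega_t$ but implement oracle outputs.
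\end{remark}

The exponential dependence on $k/m$ is attained, for every norm and goal set.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:sets} and~\ref{as:oracle} in the fixed-order model, Algorithm~\ref{alg:cut} makes $k$ calls per period and achieves
\[
\bE[\GoalVio]\le\varepsilon T+\Gamma\Big(2e^{-k/(5m)}\sqrt T+10\sqrt m\,\lceil2\log_2T\rceil+3\Big).
\]
\end{theorem}

The algorithm needs $T$ and is not computationally efficient as stated. The constants $96$ and $1/5$ in the two exponents do not match. Solving both bounds for $k$ nevertheless determines the order of the number of calls.

\begin{corollary}
Let $m\ge2$, $\Psi=\bR^m_-$, $\|\cdot\|=\|\cdot\|_\infty$, $d_y=1$, $0\le\underline d\le\delta_\times\le1/2$ and $0<\alpha<1/2$. Let $k^*$ be the least $k$ for which some algorithm averaging $k$ calls guarantees
\[
\bE[\GoalVio]\le(\delta_\times-\underline d)T+T^{1/2-\alpha}
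\]
on all fixed-order instances. For $T$ large enough in terms of $m$ and $\alpha$,
\[
\tfrac1{100}\,\alpha m\ln T\le k^*\le\lceil6\alpha m\ln T\rceil .
\]
\end{corollary}

\subsection{Constraint Violation under Uniform Random Permutation}

We first bound a weighted time average of the imbalance within one run of Algorithm~\ref{alg:replay}.

\begin{lemma}\label{lem:run}
Let a single run, without restarts, process all $T$ items in uniformly random order. Then
\[
\sum_{n=1}^T\frac{\bE|S_n|}n\le200\,m\ln(eT)\big(\ln(eT)+\beta^{-1}\big).
\]
\end{lemma}

This does not control the last sum $S_T$, which is why the algorithm restarts. Its restart rule is the Feller coupling \cite{ABT}, under which the expected number of runs of length $n$ is exactly $1/n$. These are the weights in Lemma~\ref{lem:run}.

\begin{theorem}\label{thm:random}
Under Assumptions~\ref{as:sets} and~\ref{as:oracle} in the random permutation model, Algorithm~\ref{alg:replay} makes at most two calls per period, and $1+\beta$ in expectation. For every $T$, it achieves
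\[
\bE[\GoalVio]\le\varepsilon T+200\,\Gamma m\ln(eT)\big(\ln(eT)+\beta^{-1}\big).
\]
\end{theorem}

In particular, the items of Theorem~\ref{thm:lower} become easy once they are shuffled. We do not know whether the factor $\log^2T$ is needed. The second call is needed, as the classical two-expert argument \cite{Cov} shows.

\begin{example}\label{ex:one}
Let $m=2$, $\Psi=\bR^2_-$ and $\|\cdot\|=\|\cdot\|_\infty$, and take the cubes of Remark~\ref{rem:visible}. Give each item an independent uniform sign $\xi$. With $\psi=p_1/\|p\|_1$ (or $1/2$ if $p=0$), its oracle returns $\delta_\times\hat y-\kappa\one$, where $\hat y=\xi\,(1-\psi,-\psi)$. This is valid because $\langle p,\hat y\rangle=0$.

Suppose an algorithm makes more than one call in at most $N$ periods in expectation. Let $Z$ be the sum of the implemented vectors $\hat y$. Then $Z_1-Z_2$ is a sum of $T$ independent signs, so $\bE|Z_1-Z_2|\ge\sqrt{T/3}$ by H\"older's inequality and its fourth moment. The first call of a period has $\bE[\hat y_1+\hat y_2]=0$, and further calls lower $\hat y_1+\hat y_2$ by at most $2$. Hence $\bE[Z_1+Z_2]\ge-2N$, and $\bE\max\{Z_1,Z_2\}\ge\sqrt T/4-N$. So for some choice of signs, under random permutation,
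\[
\bE[\GoalVio]\ge(\delta_\times-\underline d)T+\delta_\times\big(\sqrt T/4-N\big).
\]
\end{example}

\appendix
\section{Some Supporting Inequalities}\label{app:ineq}

We use four published results.
\begin{description}
\item[(F1)] \cite{Gru} A closed halfspace whose boundary contains the centroid of a convex body contains a fraction between $1/e$ and $1-1/e$ of its volume.
\item[(F2)] \cite[Theorem 1]{KRR} There is a randomized online algorithm that assigns signs to any sequence $v_1,\dots,v_T\in\bR^m$, fixed in advance with $|v_t|\le1$, so that the signed sum $Z$ satisfies $\bE\exp(\langle Z,w\rangle^2/100)\le2$ for all unit vectors $w$. In particular, $\bE|Z|\le10\sqrt m$.
\item[(F3)] \cite{Hoe} A martingale with $M_0=0$ and increments in $[-h,h]$ satisfies $\bP(\max_{t\le T}|M_t|\ge a)\le2\exp(-a^2/(2Th^2))$ for $a>0$.
\item[(F4)] \cite[Theorem 4]{Hoe} The expectation of a continuous convex function of the sum of a sample from a finite population is no larger without replacement than with replacement.
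\end{description}

The next two lemmas concern a single run of Algorithm~\ref{alg:replay}. Let $g_1,\dots,g_T$ be the response maps of the items, and let item $\pi(s)$ arrive in step $s$. Put $H_s=[\langle w_{s-1},g_{\pi(s)}(u_s')\rangle]_-$ if the second call is made in step $s$, and $H_s=0$ otherwise.

\begin{lemma}\label{lem:path}
For every arrival order and every $n\le T$:
\begin{enumerate}
\item $\sum_{s\le n}H_s\le\lambda_n$ and $|w_n|\le2$;
\item $|S_n|\le4\lambda_n+2\sum_{s\le n}[\langle w_n,z_s\rangle]_-$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_0=0$, $A_0=\lambda_0I$ and $\Phi_s=S_s^\top A_s^{-1}S_s=\langle w_s,S_s\rangle$. By \eqref{eq:response}, the first response in step $s$ has inner product at most $s^{-2}$ with $w_{s-1}$. The choice of $z_s$ therefore gives $\langle w_{s-1},z_s\rangle\le s^{-2}-H_s$.

Let $G_s=I+\sum_{i\le s}z_iz_i^\top$ and $\ell_s=z_s^\top G_{s-1}^{-1}z_s\in[0,1]$. Since $A_s\succeq A_{s-1}\succeq G_{s-1}$,
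\[
\Phi_s\le S_s^\top A_{s-1}^{-1}S_s\le\Phi_{s-1}+2s^{-2}-2H_s+\ell_s .
\]
Moreover, $\sum_{s\le n}\ell_s\le2\sum_{s\le n}\ln(1+\ell_s)=2\ln\det G_n\le2m\ln(n+1)$. Summing over $s$ yields
\[
\Phi_n+2\sum_{s\le n}H_s\le4+2m\ln(n+1)\le2\lambda_n .
\]
As $\Phi_n=w_n^\top A_nw_n\ge\lambda_n|w_n|^2$, the first claim follows.

For the second claim, write $S_n=A_nw_n=\lambda_nw_n+\sum_{s\le n}\langle w_n,z_s\rangle z_s$. Using $|z_s|\le1$ and $|a|=a+2[a]_-$, we get
\[
|S_n|\le2\lambda_n+\sum_{s\le n}|\langle w_n,z_s\rangle|=2\lambda_n+\Phi_n+2\sum_{s\le n}[\langle w_n,z_s\rangle]_- .
\]
It remains to use $\Phi_n\le2\lambda_n$.\qed
\end{proof}

We next compare the responses of past items with those that the remaining items would give to the same queries. Define
\[
f_{i,s}(w)=\tfrac12[\langle w,g_i(u_s)\rangle]_-+\tfrac12[\langle w,g_i(u_s')\rangle]_- .
\]
This function is positively homogeneous and $1$-Lipschitz, and takes values in $[0,1]$ when $|w|\le1$. Let $R_s=\{\pi(s),\dots,\pi(T)\}$. Fix $1\le n<T$. For $s\le n$, let $\mu_s(w)$ and $\nu_s(w)$ be the averages of $f_{i,s}(w)$ over $i\in R_s$ and over $i\in R_{n+1}$, respectively.

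\begin{lemma}\label{lem:sample}
Let $\Delta_n=\max_{|w|\le1}\sum_{s\le n}\big(f_{\pi(s),s}(w)-4\nu_s(w)\big)$. If $\pi$ is uniform, then
\[
\bE\Delta_n\le\lambda_n\Big(3+\frac{4n}{T-n}\Big).
\]
\end{lemma}
\begin{proof}
Fix $w$ with $|w|\le1$. The sum in the statement equals $U(w)+4V(w)$, where
\[
U(w)=\sum_{s\le n}\big(f_{\pi(s),s}(w)-2\mu_s(w)\big),\qquad V(w)=\sum_{s\le n}\big(\tfrac12\mu_s(w)-\nu_s(w)\big).
\]
Let $\mathcal G_s$ be generated by the first $s-1$ steps and the draw of $u_s'$. It determines $R_s$ and all functions $f_{i,s}$.

Given $\mathcal G_s$, the item $\pi(s)$ is uniform on $R_s$. Since $e^a\le1+2a$ on $[0,1]$, we have $\bE[\exp f_{\pi(s),s}(w)\mid\mathcal G_s]\le\exp(2\mu_s(w))$. Hence $\bE e^{U(w)}\le1$.

Given $\mathcal G_s$, the set $R_{n+1}$ is a uniform subset of $R_s$ of size $N=T-n$. By (F4) and the inequality $e^{-a}\le1-a/2$ on $[0,1]$,
\[
\bE[e^{-N\nu_s(w)}\mid\mathcal G_s]\le(1-\mu_s(w)/2)^N\le e^{-N\mu_s(w)/2}.
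\]
By convexity of the exponential,
\[
\bE e^{NV(w)/n}\le\frac1n\sum_{s\le n}\bE e^{N(\mu_s(w)/2-\nu_s(w))}\le1 .
\]

Let $\mathcal N$ be a $(1/n)$-net of the unit ball with at most $(3n)^m\le e^{\lambda_n}$ points. Jensen's inequality gives $\bE\max_{\mathcal N}U\le\ln\sum_{w\in\mathcal N}\bE e^{U(w)}\le\lambda_n$. Likewise $\bE\max_{\mathcal N}V\le n\lambda_n/N$. The function $U+4V$ is $5n$-Lipschitz, so passing from $\mathcal N$ to the ball adds at most $5\le2\lambda_n$.\qed
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:reduce}}
\begin{proof}
Let $p\in C^\circ$, let $y$ be the impact returned at $p$, and let $v$ maximize $\langle p,\cdot\rangle$ over $Q+\varepsilon B$, with ties broken by a fixed rule. Assumption~\ref{as:sets} gives
\[
\langle p,\tilde y\rangle+\underline d\|p\|_*\le\sup_{v'\in\Psi}\langle p,v'\rangle=\max_{v'\in Q}\langle p,v'\rangle=\langle p,v\rangle-\varepsilon\|p\|_* .
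\]
The maximum in Assumption~\ref{as:oracle} is unchanged over the convex hull. Comparing the output with $(\tilde r,\tilde x,\tilde y)$ and using $\delta_\times\le\underline d+\varepsilon$, we obtain
\begin{equation}\label{eq:half}
\langle p,y\rangle\le d_r+\delta_++\langle p,\tilde y\rangle+\delta_\times\|p\|_*\le b+\langle p,v\rangle .
\end{equation}

Given $u\in\bR^m$, take its Moreau decomposition $u=u^\circ+u^C$, where $u^\circ\in C^\circ$, $u^C\in C$ and $\langle u^\circ,u^C\rangle=0$. Let $\hat u=u^C/|u^C|$, or $\hat u=0$ if $u^C=0$. Call the oracle at $p=bu^\circ/(2D)$ and define
\[
g(u)=\frac{y-v-D\hat u}{2D}.
\]
Then $|g(u)|\le1$. By $|y-v|\le D$ and \eqref{eq:half},
\[
2D\langle u,g(u)\rangle=\langle u^\circ,y-v\rangle+\langle u^C,y-v\rangle-D|u^C|\le\langle u^\circ,y-v\rangle\le2D .
\]
Finally, $y-2Dg(u)=v+D\hat u\in\Psi+\varepsilon B$. By convexity, $\sum_ty_t-2D\sum_tz_t\in T\Psi+\varepsilon TB$, which gives the bound on $\GoalVio$.\qed
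\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}
\begin{proof}
For a probability vector $\psi$, put $\phi_j=(\psi_j-\theta_{t-1,j})/\eta$. A candidate of level $\ell$ satisfies
\begin{equation}\label{eq:cost}
\langle\psi,a_t(j,\sigma,s)\rangle=\eta\,5^{-\ell}\Big(s\big(\phi_j-c(\sigma)\big)-\frac{4^{-\ell}}3\Big).
\end{equation}
For $\psi=q_t$ we have $\phi_j=c(\zeta_{t,j})$. If the candidate is present, then
\[
s(\phi_j-c(\sigma))\ge4^{-\ell}-\sum_{i>\ell}4^{-i}=\tfrac23\,4^{-\ell}.
\]
So \eqref{eq:cost} is at least $\eta\,20^{-\ell}/3$, which proves the first claim.

For the second claim, consider a call with normalized price $\psi$. For each pair $(j,\sigma)$, call the cheaper of the candidates $(j,\sigma,\pm1)$ its \emph{leader}. By \eqref{eq:cost}, the leader has cost
\[
-\eta\,5^{-\ell}\big(|\phi_j-c(\sigma)|+\tfrac13\,4^{-\ell}\big)<0 .
\]
If $\sigma'$ properly extends $\sigma$, then $|c(\sigma')-c(\sigma)|\le\frac43\,4^{-\ell}$. So every candidate $(j,\sigma',s')$ has cost at least
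\[
-\eta\,5^{-\ell-1}\big(|\phi_j-c(\sigma)|+\tfrac{17}{12}\,4^{-\ell}\big).
\]
This exceeds the cost of the leader, because $17/60<1/3$. Thus the leader of $(j,\sigma)$ is on the scan list, and it precedes every such $(j,\sigma',s')$.

We simulate the calls of period $t$ while revealing the strings gradually. For each $j$ we keep a revealed prefix of $\zeta_{t,j}$, initially empty. When a scan reaches $(j,\sigma,s)$ and the revealed prefix is exactly $\sigma$, we reveal one more digit. We call this a \emph{hit} if the digit equals $s$. In that case the candidate is present and the call ends.

We claim that when a scan reaches $(j,\sigma,s)$, the revealed prefix is never a proper prefix of $\sigma$. Consider the first failure, and let $\sigma_0$ be the revealed prefix at that time. The leader of $(j,\sigma_0)$ was reached earlier in the same call. The revealed prefix was then a prefix of $\sigma_0$, and by minimality it was $\sigma_0$ itself. So a further digit was revealed, a contradiction.

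It follows that the revealed digits always decide whether a scanned candidate is present. All outputs and later prices are therefore functions of the revealed digits. Consequently, each new digit is a hit with conditional probability $1/2$.

Suppose a call ends with $\hat y=0$. It contains no hit, and it has reached every leader. By the argument just given, no revealed prefix can then have length less than $L$. So if this is one of the first $8k$ calls, then all $nL\ge16k$ digits have been revealed with fewer than $8k$ hits. If fewer than $nL$ digits are ever revealed, extend the sequence of hit indicators by independent fair bits. The resulting $nL$ indicators are independent and fair, so they contain fewer than $8k$ hits with probability at most $1/2$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Each local set has at most $nL+2\le16k+m+1$ actions. Take expectations over both the strings and the algorithm.

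Each coordinate of $\theta_t$ is a martingale with increments at most $\eta/3$ in absolute value. By (F3) and a union bound, the probability that some period is inactive is at most
\[
2n\exp\Big(-\frac9{32n^2T\eta^2}\Big)=2n(4n)^{-9/8}\le\frac12 .
\]
Write the implemented impact as $y_t=\hat y_t-\kappa\one$. By Lemma~\ref{lem:hide}, with probability at least $1/4$ period $t$ is active and none of its first $8k$ calls has $\hat y=0$. The expected number of periods with more than $8k$ calls is at most $T/8$. Hence $\hat y_t\ne0$ in at least $T/8$ periods in expectation, and
\[
\sum_{t=1}^T\bE\langle q_t,\hat y_t\rangle\ge\frac{T\eta\,20^{-L}}{24}=\frac{20^{-L}\sqrt T}{48\,n\sqrt{\ln(4n)}}\ge\rho_{k,m}\sqrt T .
\]
The last step uses $L\le1+32k/m$ and $32\ln20<96$.

Since $q_T$ is a probability vector,
\[
\GoalVio\ge\max_i\Big(\sum_ty_t\Big)_i\ge\sum_t\langle q_T,y_t\rangle=-\kappa T+\sum_t\langle q_T,\hat y_t\rangle .
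\]
The vector $\hat y_t$ is determined by the algorithm's random bits and the strings of periods $1,\dots,t$. Given these, $q_T$ has mean $q_t$. Therefore $\bE\langle q_T,\hat y_t\rangle=\bE\langle q_t,\hat y_t\rangle$, and
\[
\bE[\GoalVio]\ge-\kappa T+\rho_{k,m}\sqrt T .
\]
Some realization of the strings attains at least this average. It defines the required fixed sequence of items.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We first show that in every period
\begin{equation}\label{eq:step}
|\bar S_t|^2-|\bar S_{t-1}|^2\le2/T+4(1-1/e)^{k/m}.
\end{equation}
This is clear if some $z^i$ is zero, so assume that none is. Let $\omega=\langle\bar S_t,\bar z_t\rangle$. The left side of \eqref{eq:step} equals $2\omega-|\bar z_t|^2\le2\omega$. Optimality of $\bar z_t$ and \eqref{eq:response} give
\[
\langle\bar S_t,z^i\rangle\ge\omega\quad\text{and}\quad\langle w^i,z^i\rangle\le1/T\qquad(i=1,\dots,k).
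\]
Put $h=\omega-1/T$; we may assume $h>0$. Since $w^1=\bar S_{t-1}$, we have $\omega\le\langle w^1+\bar z_t,z^1\rangle\le1/T+1$, so $h\le1$. The ball of radius $h$ around $\bar S_t$ therefore lies in $P_0$. Each of its points $w$ satisfies $\langle w,z^i\rangle\ge\omega-h\ge\langle w^i,z^i\rangle$ for all $i$, so the ball lies in $P_k$. By (F1), $h^m\le2^m(1-1/e)^k$, which proves \eqref{eq:step}.

Summing \eqref{eq:step} and using $1-1/e\le e^{-2/5}$ gives
\[
|\bar S_T|\le2+2e^{-k/(5m)}\sqrt T .
\]

It remains to bound the rounding error. The required list exists: the mean of $2^J$ independent samples from the convex combination $\bar z_t$ has expected squared distance at most $2^{-J}\le T^{-2}$ from $\bar z_t$. Replacing every $\bar z_t$ by the mean of its list changes the total by at most $1$.

The $j$th halving changes the mean of the list by $\pm(\mu^+-\mu^-)/2$, with the sign chosen by $\mathcal B_j$. This vector has length at most $1$. The queries and the initial lists do not depend on any random bits. Hence, conditionally on the bits of $\mathcal B_1,\dots,\mathcal B_{j-1}$, the whole input sequence of $\mathcal B_j$ is fixed. By (F2), the $j$th halvings change the total by at most $10\sqrt m$ in expectation. Thus
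\[
\bE\Big|\sum_tz_t\Big|\le|\bar S_T|+1+10\sqrt m\,J,
\]
and Lemma~\ref{lem:reduce} completes the proof.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:run}}
\begin{proof}
Fix $1\le n<T$ and use the notation of Lemma~\ref{lem:sample}. Given the first $n$ steps, the item $\pi(n+1)$ is uniform on $R_{n+1}$, the query $u_{n+1}'$ is uniform on the $2n$ stored queries, and the second call is made with probability $\beta$. These three choices are independent, so
\[
\bE H_{n+1}=\frac\beta n\,\bE\sum_{s\le n}\nu_s(w_n).
\]
Since $z_s$ is either $g_{\pi(s)}(u_s)$ or $g_{\pi(s)}(u_s')$, we have $[\langle w_n,z_s\rangle]_-\le2f_{\pi(s),s}(w_n)$. Lemma~\ref{lem:path}, positive homogeneity and $\Delta_n\ge0$ now give
\[
|S_n|\le4\lambda_n+4\sum_{s\le n}f_{\pi(s),s}(w_n)\le4\lambda_n+16\sum_{s\le n}\nu_s(w_n)+8\Delta_n .
\]
Taking expectations and applying Lemma~\ref{lem:sample},
\[
\frac{\bE|S_n|}n\le\frac{16}\beta\,\bE H_{n+1}+\lambda_T\Big(\frac{28}n+\frac{32}{T-n}\Big).
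\]
Sum over $n<T$, and use $\sum_{s\le T}H_s\le\lambda_T$ and $|S_T|\le T$. This yields
\[
\sum_{n=1}^T\frac{\bE|S_n|}n\le1+\frac{16\lambda_T}\beta+60\lambda_T\ln(eT).
\]
The claim follows from $\lambda_T\le3m\ln(eT)$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}
\begin{proof}
The restarts partition $\{1,\dots,T\}$ into runs. The probability that a run starts in period $a$ and has not been restarted by period $j\ge a$ is
\[
\frac1a\prod_{i=a+1}^{j}\Big(1-\frac1i\Big)=\frac1j .
\]
So $\{a,\dots,j\}$ is a run with probability $1/(j(j+1))$ if $j<T$, and with probability $1/T$ if $j=T$. The expected number of runs of length $n$ is therefore
\[
\sum_{j=n}^{T-1}\frac1{j(j+1)}+\frac1T=\frac1n .
\]
The restart times are independent of the arrival order and of the other random choices. Given these times, a run of length $n$ sees a uniformly random ordered sample of $n$ items. Its responses therefore sum to a vector distributed as $S_n$ in Lemma~\ref{lem:run}. By the triangle inequality over the runs, the sum of all implemented responses has expected length at most $\sum_{n\le T}\bE|S_n|/n$. Lemmas~\ref{lem:reduce} and~\ref{lem:run} give the theorem.\qed
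\end{proof}

\end{document}
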